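# NO TYPE I ARCING ALGORITHM HAS A BETTER MARGIN GUARANTEE THAN ADABOOST

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Type I arcing algorithm weights the training set by the derivative of a convex loss and sets each vote by an exact line search. Adaboost uses the exponential loss, and for this case Breiman gave a bound on the limiting margin. We ask whether some other loss, with the same target, has a better bound. None does. For every loss and every value of the edge, there are finite training sets and weak learners that hold the algorithm arbitrarily close to the exponential's bound. No regularity is assumed of the tail of the loss. The proof shows that a loss with any nontrivial guarantee is roughly exponential on long intervals, and that it cannot profit from its fine structure on these intervals. When the best predictor is selected at every step, no loss guarantees a fixed fraction of the maximum margin larger than one half.

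## 1. Introduction

Many methods for combining classifiers follow one recipe. Choose a convex loss, weight the instances by its derivative, find a predictor with small weighted error, and get its vote by a line search. Breiman[1999] named these Type I arcing algorithms.

Let $\mathbf z_n=(y_n,\mathbf x_n)$, $n=1,\dots,N$, be the training set. For predictors $h_m$ with non-negative votes $b_m$, put $|\mathbf b|=\sum b_m$, $\mathbf c=\mathbf b/|\mathbf b|$, and

$$er(\mathbf z_n,\mathbf b)=\sum_m b_mI(y_n\ne h_m(\mathbf x_n)),\qquad top(\mathbf c)=\max_n er(\mathbf z_n,\mathbf c).$$

With two classes, the minimum margin is $1-2\,top(\mathbf c)$. The Type I algorithm with loss $f$ and target $\phi$ descends on

$$g(\mathbf b)=\sum_n f(er(\mathbf z_n,\mathbf b)-\phi|\mathbf b|).$$

Adaboost (Freund and Schapire[1997]) has $f(x)=e^x$ and $\phi=1/2$. Breiman proved that if the weighted errors stay below $\phi$ by a fixed amount, then $\limsup top(\mathbf c)\le\phi$ for every $f$. He added that more is true of the exponential. If the errors are at most .25, Adaboost's bound drops from .5 to .37.

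This suggests a question: *is there a loss for which the bound drops further?*

### 1.1 Background

Suppose each selected predictor has weighted error at most $v$, so its edge is at least $r=1-2v$. Schapire et al.[1998] showed that Adaboost's limiting margin is at least $r/2$. Breiman's bound, also derived by Rätsch and Warmuth[2005], raises this to

$$\Upsilon(r)=\frac{-\log(1-r^2)}{\log((1+r)/(1-r))}.\tag{1.1}$$

Rudin, Daubechies and Schapire[2004] found an example where Adaboost misses the maximum margin even though it always selects the best predictor. The work closest to ours is Rudin, Schapire and Daubechies[2007]. They proved that a weak learner can hold Adaboost arbitrarily close to (1.1). Their argument uses a recursion special to the exponential.

Other losses were introduced by Friedman, Hastie and Tibshirani[2000] and Mason et al.[2000]. Duffy and Helmbold[2000] studied which losses give boosting algorithms. Rosset, Zhu and Hastie[2004] gave a condition on the loss under which regularized minimizers approach the maximum margin. Telgarsky[2013] showed that shortened steps give nearly maximal margins for losses close to the exponential. I know of no earlier work that optimizes the line search guarantee over the loss.

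There is a reason to expect an improvement. During a line search the weighted error of the new predictor climbs from $v$ to $\phi$, and Breiman's bound is its average over the step. A loss whose derivative is nearly a staircase can keep this error near $v$ until the step is almost over. So the question cannot be settled by looking only at losses with regular tails.

### 1.2 Outline of Results

Section 2 turns the question into a game and states the main result, Theorem 2.4: for every target $\phi\le1/2$ and every $v<\phi$, the exponential has the best guarantee of all losses. For $\phi=1/2$, this says that (1.1) is the minimax margin.

Section 3 describes how a weak learner can delay the algorithm. One consequence is that losses with polynomial tails guarantee nothing beyond $\phi$. Section 4 shows that a loss which guarantees more is roughly exponential on long intervals. Section 5 finds the delay on these intervals and finishes the proof.

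Section 6 treats exact minimization of the weighted error. There a single game defeats all losses at once, with a constant that is sharp as the edge goes to zero. Section 7 says what is left open. The longer proofs are in the Appendices.

## 2. The Line Search Game

Fix $0<v<\phi\le1/2$. A *loss* is a function $f$ on the line with $f'>0$, $f''>0$ and $f(-\infty)=0$. Put $w=f'$. Call $x_n=er(\mathbf z_n,\mathbf b)-\phi|\mathbf b|$ the *position* of instance $n$, and $w(x_n)$ its *weight*. Then

$$top(\mathbf c)=\phi+\max_n x_n/|\mathbf b|.\tag{2.1}$$

The picture of instances moved along a line by an adversary comes from Freund[1995] and Schapire[2001].

**Definition 2.1** *A run starts with $N$ instances at zero. At each step, let $Q$ be the probability proportional to the weights. The adversary names a non-empty error set $E$ with $Q(E)\le v$. The instances in $E$ move right by $(1-\phi)\Delta$ and the others move left by $\phi\Delta$, where $\Delta>0$ is the unique root of*

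$$(1-\phi)\sum_{n\in E}w(x_n+(1-\phi)\Delta)=\phi\sum_{n\notin E}w(x_n-\phi\Delta).\tag{2.2}$$

*The sum $|\mathbf b|$ of the steps so far is called the time.*

Comments. Equation (2.2) is the line search for $g=\sum f(x_n)$. It says that $Q(E)=\phi$ after the step. Every run is produced by a finite set of two-class predictors, one for each error set used. The adversary is a weak learner: its predictor has error at most $v$, but need not be the best in the set.

The time tends to infinity. Otherwise the positions would converge, and $Q(E)$ could not change by $\phi-v$ at every step. Since $g$ decreases, the positions are bounded above, so (2.1) gives Breiman's general bound $\phi$.

**Definition 2.2** *The guarantee $top^*(f)$ is the supremum of $\limsup_k top(\mathbf c^{(k)})$ over all $N$ and all runs.*

Let $\sigma(y)=1/(1+e^{-y})$, with inverse logit. Let $t$ be the average of $\sigma$ over $[\operatorname{logit}v,\operatorname{logit}\phi]$. That is,

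$$t=\frac1a\log\frac{1-v}{1-\phi},\qquad a=\operatorname{logit}\phi-\operatorname{logit}v.\tag{2.3}$$

Put $\mu=\phi-t>0$. When $\phi=1/2$, $1-2t=\Upsilon(1-2v)$. The known bound is the following.

**Proposition 2.3** *If $f(x)=e^x$, then $top^*(f)\le t$.*

Proof. During a step, the derivative of $\log\sum_n\exp(er(\mathbf z_n,\mathbf b))$ is the current value of $Q(E)$. Its logit rises at unit speed from at most $\operatorname{logit}v$ to $\operatorname{logit}\phi$. So the derivative averages at most $t$, and $top(\mathbf c)\le t+(\log N)/|\mathbf b|$. ∎

**Theorem 2.4** *For every loss $f$, $top^*(f)\ge t$. Hence $\min_f top^*(f)=t$, and the exponential attains the minimum for all $v$ simultaneously.*

## 3. Delaying the Algorithm

In Sections 3 to 5 and the Appendices, suppose that $top^*(f)<\phi-\theta$ for some $\theta>0$. Then in every run, from some step on,

$$\max_n x_n\le-\theta|\mathbf b|.\tag{3.1}$$

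We will show that $\theta\le\mu$. Note that by (3.1), no procedure can keep an instance to the right of a fixed point forever.

Call a configuration a *state* if it occurs in a run and has $g<f(0)$. Every run reaches a state, and from then on all positions are negative. Play from a state therefore does not depend on the values of $w$ on $(0,\infty)$. Put $\psi=\log w$, and redefine $\psi(x)=\psi(0)+x$ for $x>0$, changing $w$ and $f$ to match. Now $\psi$ is an increasing homeomorphism of the line. We write min and max for the extreme positions.

### 3.1 The Delay of an Interval

**Definition 3.1** *An interval $[x',x]$ has delay $S$ for $N$ instances if, from every state with $N$ instances and $\min\ge x$, the adversary can spend time at least $S$ and end with $\min\ge x'$.*

**Proposition 3.2** *Fix $N$. For all large $X$, the delays of finitely many non-overlapping subintervals of $[-X,-\sqrt X]$ sum to at most $X/\theta$.*

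Proof. Suppose not. From any state, choose an offending $X$ with $-\sqrt X\le\min$, and use its intervals from right to left. This gives a state with $\min\ge-X$ and $|\mathbf b|>X/\theta$. Repeating the construction violates (3.1) infinitely often. ∎

### 3.2 Steep and Flat Stretches

**Definition 3.3** *For a positive integer $H$, the $H$-blocks are the intervals $\psi^{-1}[jH,(j+1)H]$, $j$ an integer. A point $x$ is $(H,\rho)$-tame if*

$$\psi(y+s)-\psi(y)\ge H\quad\text{whenever}\quad s\ge\rho+|y-x|/100.$$

The adversary can collect the instances at a tame point.

**Proposition 3.4** *Let $N\ge1/v$ and $e^H\ge4N/v$, and let $x$ be $(H,\rho)$-tame. From any state with $\min\ge x$, the adversary can reach another with $\min\ge x$ such that $\max\le x+23\rho$ then and under all later play.*

A long 1-block is a place where the weights hardly change, and the adversary can spend a long time there.

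**Proposition 3.5** *i) For fixed $H$, the $H$-block containing $x$ has length $o(|x|)$ as $|x|\to\infty$.*

*ii) There is a $\kappa>0$ depending only on $v$ such that, for each large $H$, some $N$ has the following property. If $[x-d,x]$ is a 1-block and $x$ is $(H,\rho)$-tame with $\rho\ge d$, then $[x-52\rho,x]$ has delay $\kappa Hd$ for $N$ instances.*

Proofs. See Appendix A.

**Corollary 3.6** *If $f'(x)|x|^k$ has a finite positive limit as $x\to-\infty$, for some $k>1$, then $top^*(f)=\phi$.*

Proof. The 1-blocks have lengths proportional to $|x|$. By i), (3.1) fails for every $\theta>0$. ∎

## 4. The Shape of a Loss with a Guarantee

The game is unchanged if $w$ is multiplied by a constant, or if positions and time are measured in a new unit.

**Definition 4.1** *An interval $I$ is $(L,R,\gamma)$-straight if, in some unit of length and after multiplying $w$ by a constant,*

*i) $I$ has length $R\gamma$;*

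*ii) $|\psi(x)-x|\le2\gamma$ on $I$;*

*iii) every point of $I$ is $(h,Lh)$-tame for every positive integer $h\le R\gamma$.*

**Theorem 4.2** *For each $\varepsilon>0$ there is an $L$ with the following property. For every integer $R\ge2$ there is a $\gamma\ge R$ such that, for arbitrarily large $X$, $[-X,0]$ contains finitely many non-overlapping $(L,R,\gamma)$-straight intervals of total length at least $(1-\varepsilon)X$. These intervals are $R\gamma$-blocks.*

Proof. See Appendix B.

Comment. The unit may change from one interval to the next. Also, ii) controls $w$ only to within the large factor $e^{2\gamma}$, so at the scale of one step $w$ may still be a staircase.

## 5. The Delay of a Straight Interval

**Theorem 5.1** *Given $0<\varepsilon<1$ and $L$, there is an $R$ such that for every $\gamma\ge R$, some $N$ has the following property. Each $(L,R,\gamma)$-straight interval $I$ has delay $(1-\varepsilon)|I|/(\mu+2\varepsilon)$ for $N$ instances.*

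Proof. See Appendices C and D.

The adversary spreads some instances into a ladder, errs on an evenly spaced fraction of the ladder at each step, and pushes forward any instance that falls behind. A staircase can confine the steps to a lattice and make them too short. The adversary answers by sometimes using an error smaller than $v$, which forces the line search on to the next lattice point. Appendix C shows that this pays for itself.

**Proof of Theorem 2.4.** If $top^*(f)<t$, then (3.1) holds with some $\theta>\mu$. Given $\varepsilon$, take $L$ from Theorem 4.2, $R$ from Theorem 5.1, and then $\gamma$ and $N$. By Proposition 3.5 i), dropping the straight intervals that meet $[-\sqrt X,0]$ loses length $o(X)$. So for arbitrarily large $X$, the remaining ones have total delay at least

$$\frac{(1-2\varepsilon)(1-\varepsilon)}{\mu+2\varepsilon}\,X.$$

For small $\varepsilon$ this exceeds $X/\theta$, contradicting Proposition 3.2. ∎

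## 6. Exact Minimization

In Breiman's original definition, the predictor selected is one of least weighted error. This error is at most the value $\phi^*=\min_{\mathbf c}top(\mathbf c)$ of the prediction game, so Proposition 2.3 applies with $v=\phi^*$. The adversary now chooses only the game.

**Theorem 6.1** *Let $v$ be rational and $t'<t_0=v/(1-\phi+v)$. There is a game with $\phi^*=v$ on which every Type I algorithm with target $\phi$ and exact minimization has $top(\mathbf c^{(k)})\ge t'$ at every step.*

Proof. Note that $v<t_0<1/2$. Write $v=i/l$, and choose a rational $s=j/m$ with $\max(v,t')<s<t_0$. Divide the training set into $m$ groups, and divide each group equally among $l$ colors. Make the first group so large that the others together form a fraction less than $v$ of the instances.

For each set of $j$ groups, include a predictor that errs exactly on those groups. For each set of $i$ colors, include one that errs exactly on those colors. The uniform vote over the color predictors has $top=v$. If each group gets probability $1/m$, spread evenly, every predictor has error at least $v$. So $\phi^*=v$.

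As long as only group predictors have been selected, $Q$ is constant within groups, and each color predictor has error exactly $v$. At the first step, a group predictor that is correct on the first group has error less than $v$. After a step on a group predictor, the $m-j$ groups where it is correct have total probability $1-\phi$. The lightest $j$ of them have probability at most $(1-\phi)s/(1-s)<v$.

So no color predictor is ever selected. The average of $er(\cdot,\mathbf c^{(k)})$ over the groups is therefore $s$. ∎

Take $\phi=1/2$, and let $r=1-2\phi^*$ be the maximum margin. Then $1-2t_0=r/(2-r)$, while Adaboost guarantees at least $r/2$. Thus one half is the largest fraction of the maximum margin that any loss guarantees on all games.

## 7. Remarks

Arc-gv and the algorithm of Rätsch and Warmuth[2005] get larger margins than Adaboost by moving the target. Shrinkage gets them by shortening the step. Theorem 2.4 shows that some such change is needed, since a change of loss alone cannot improve the guarantee.

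The result concerns the worst case. The training sets in the proof are very large and depend on $f$, and the theorem says nothing about generalization error.

One question remains open. Under exact minimization, the best guarantee lies between $t_0$ and $t$, and I have not determined it. For $\phi=1/2$, these are .333 and .369 at $v=.25$, and .474 and .475 at $v=.45$.

## Appendix A. Steep and Flat Stretches

**Proof of Proposition 3.4.** Since $\phi\le1/2$, a step ends no later than when one erring instance has $e^H$ times the weight of every correct one. Put $D=\max-\min$ and $s=\rho+(\min-x)/100$.

Suppose $D\ge10s$. Then $\psi$ rises by at least $H$ on each interval of length $D/8$ starting in $[\min,\max]$. Err on all instances at or below $\max-D/8$. This is legal, since $Q(E)\le Ne^{-H}\le v$, and the step is at most $9D/8$. The correct instances end above $\max-D/8-9D/16$, so min does not decrease.

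Suppose $D<10s$ and $\min>x+7\rho$. Err on one lowest instance. Then $Q(E)\le1/N$, and tameness gives $\Delta\le D+2s$. So min decreases by at most $6s\le\min-x$.

Both moves keep $\min\ge x$. By (3.1), we eventually reach a state where neither applies. There $\max\le x_0=x+18\rho$.

It remains to bound the later positions. Tameness gives $w(x-2^{j+1}\rho)\le e^{-H}w(x-2^j\rho)$ for $j\ge1$. Integrating gives $f(x)\le6\rho w(x)$, so $g\le Nf(x_0)\le24N\rho w(x_0)$. On the other hand,

$$f(x+23\rho)\ge3\rho w(x+20\rho)\ge3\rho e^Hw(x_0)\ge24N\rho w(x_0).$$

Since $g$ decreases, no instance ever passes $x+23\rho$. ∎

**Proof of Proposition 3.5.** Let $m=\lceil3/v\rceil$ and $N=m^j$. Write the 1-block as $[\alpha,x]$, with $\alpha=x-d$, and start with $\min\ge x$. The adversary maintains a pack of $n$ instances, all at or above $\alpha+d/3$. At first the pack is the whole training set.

At each step, err on the lowest $n/m$ members of the pack. We also allow errors outside the pack whose total weight, before and after the step, is at most $vw(\alpha)/4$. The move is legal, since $Q(E)\le1/m+v/4\le v$.

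Suppose $\Delta<d/3$ and some correct member started below $\alpha+2d/3$. Then all erring members end inside the block, and all members end above $\alpha$. After the step,

$$Q(E)\le\frac{e\,n/m+1/4}{n}\le\frac3m<\phi,$$

which is impossible. So a step shorter than $d/3$ leaves the whole pack at or above $\alpha+d/3$. By (3.1), a step of length at least $d/3$ eventually occurs. When it does, replace the pack by its $n/m$ erring members. After $j$ such replacements, the time spent is at least $jd/3$ and $\max\ge\alpha$.

i) Use no errors outside the pack. Suppose infinitely many 1-blocks on the negative axis have $d\ge\delta|\alpha|$, where $\delta>0$. Take $j>3/(\delta\theta)$, and apply the procedure repeatedly, each time to such a block lying below the current min. This violates (3.1) infinitely often. So i) holds for $H=1$, and hence for each fixed $H$.

ii) Take the largest $j$ with $e^H\ge4m^j/v$, and first apply Proposition 3.4. At each step, also err on every instance below $x-28\rho$. The erring members of the pack start above $x-\rho$ and cannot pass $x+23\rho$. Hence

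$$\phi\Delta\le(1-\phi)\Delta\le24\rho.$$

The additional errors thus stay below $x-4\rho$, and their total weight is at most $Ne^{-H}w(\alpha)\le vw(\alpha)/4$, as required. A correct instance ends at or above $x-52\rho$. Finally, $j/3\ge\kappa H$ for large $H$, with $\kappa=1/(6\log m)$. ∎

## Appendix B. Existence of Straight Intervals

The proof combines a Vitali covering with the energy increment argument familiar from regularity lemmas. Put $\eta=\varepsilon/7$. For an interval $B$, let $kB$ be the concentric interval $k$ times as long. By Proposition 3.5 i), for fixed $H$ and $k$, the intervals $kB$ that meet $[-X,0]$ have length $o(X)$, uniformly over $H$-blocks $B$. So all end effects below are $o(X)$.

**Principal blocks.** Call an $H$-block $B$ *principal* if every $H$-block $B'$ has

$$|B'|\le2|B|+\operatorname{dist}(B,B')/1000.$$

Starting from any block, pass to a violating $B'$ for as long as possible. The lengths at least double, and the starting block lies in $5000B'$ for each $B'$ reached. By Proposition 3.5 i), the process stops. So the intervals $5000B$, with $B$ principal, cover the line.

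If $B$ is principal, then

$$\psi(y+s)-\psi(y)\ge H\quad\text{whenever}\quad s\ge6|B|+\operatorname{dist}(y,B)/300,\tag{B.1}$$

because $[y,y+s]$ then contains a whole block.

Let $\Lambda\ge1$. Call a principal block *good* if each 1-block meeting $5000B$ has length at most $\Lambda|B|/H$, and *bad* otherwise.

For a bad $B$, the offending 1-block has length at most $5|B|$. By (B.1), its right endpoint is $(H,32|B|)$-tame. By Proposition 3.5 ii), $10^4B$ has delay $\kappa\Lambda|B|$, with $N$ depending only on $H$. A finite family of intervals has a disjoint subfamily covering a third of its union. So by Proposition 3.2, the intervals $10^4B$ with $B$ bad cover at most

$$3\cdot10^4X/(\kappa\Lambda\theta)+o(X)$$

of $[-X,0]$. Fix $\Lambda$ so that this is at most $\eta X$ for large $X$. The same $\Lambda$ serves for every large $H$.

For a good $B$ and an integer $1\le h\le H/\Lambda$,

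$$\text{every }x\in B\text{ is }(h,\ 2h\Lambda|B|/H)\text{-tame.}\tag{B.2}$$

Indeed, if $|y-x|\ge900|B|$, the required inequality follows from (B.1). Otherwise, the interval of length $2h\Lambda|B|/H$ starting at $y$ lies in $5000B$. The bound on the 1-blocks then makes $\psi$ rise by at least $h$ on it.

**Good blocks cover most of the axis.** Take large levels $H_1>H_2>\dots>H_{k_0}$, with each ratio $H_k/H_{k+1}$ an integer at least $5000\Lambda/\eta$. Let $U_k$ be the union of the good blocks of the first $k$ levels, and let $s_kX$ be the length of $[-X,0]\setminus U_k$.

Cover this set by the intervals $5000B$, with $B$ principal of level $H_{k+1}$. The bad blocks account for at most $\eta X$. If $B\subset U_k$, then $B$ lies in a maximal good block $B^*$ of an earlier level. So $|B|\le\eta|B^*|/5000$ and $5000B\subset(1+\eta)B^*$. These blocks account for at most $\eta X+o(X)$ outside $U_k$. The remaining blocks are good and do not overlap $U_k$. Hence, for large $X$,

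$$s_{k+1}\le s_k-(s_k-3\eta)/5000.$$

Choose $k_0$, depending only on $\eta$, so that $s_{k_0}\le4\eta$. The maximal good blocks inside $[-X,0]$ then have total length at least $(1-5\eta)X$.

**Choosing the scale.** Given $R$, take an integer $i_0\ge(\Lambda R/\eta)^3$. Choose the levels above so that $H_{k_0}$ is a multiple of $R^{i_0+1}$ and is at least $\Lambda R^{i_0+1}$.

Pick a maximal good block $B\subset[-X,0]$ with probability proportional to its length, and let $H$ be its level. Pick $y$ uniformly in $\psi(B)$. Let $B_i$ be the $R^i$-block containing $\psi^{-1}(y)$, and put

$$Y_i=\frac{|B_i|/R^i}{|B|/H}.$$

Then $0\le Y_i\le\Lambda$ and $Y_{i+1}=\mathbb E(Y_i\mid B_{i+1})$. The differences are orthogonal, so some $1\le i\le i_0$ has $\mathbb E(Y_i-Y_{i+1})^2\le\Lambda^2/i_0$. One value of $i$ works for arbitrarily large $X$. Put $\gamma=R^i$.

The share of the total length taken by a family $\mathcal A$ of $R\gamma$-blocks is $\mathbb E(Y_{i+1};B_{i+1}\in\mathcal A)$. Discard the blocks with $Y_{i+1}<\eta$. Their share is at most $\eta$. Discard also those in which one of the $R$ sub-blocks has $|Y_i-Y_{i+1}|>\eta/R$. They have probability at most $\Lambda^2R^3/(i_0\eta^2)$, so their share is at most $\eta$ as well.

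The blocks that remain have total length at least $(1-\varepsilon)X$. Rescale any one of them to have length $R\gamma$. Each of its sub-blocks has length within $\gamma/R$ of $\gamma$, and $\psi$ rises by $\gamma$ on each. This gives ii) of Definition 4.1. The new unit is at least $\eta|B|/H$, so (B.2) gives iii) with $L=2\Lambda/\eta$. This $L$ does not depend on $R$. ∎

## Appendix C. A Game with Divisible Instances

Let $\mathcal P(C,\delta)$ be the set of positive functions $\zeta$ on the line for which $e^s\zeta(s)$ is non-decreasing and

$$\zeta(s)\le e^{C+\delta|s-s'|}\zeta(s')\quad\text{for all }s,s'.$$

Think of $e^s\zeta(s)$ as proportional to the total weight of a population shifted by $s$.

In each round the adversary chooses an error fraction $p\in(0,v)$. Put $A=\operatorname{logit}\phi-\operatorname{logit}p$, so that $A>a$. The function

$$\Psi_\zeta(\Delta)=\Delta+\log\zeta((1-\phi)\Delta)-\log\zeta(-\phi\Delta)$$

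is non-decreasing. A response $\Delta\ge0$ is *$\tau$-admissible* if $\Psi_\zeta(\Delta)\ge A-\tau$. This allows the line search step and any longer one. After the response, $\zeta$ is replaced by

$$P\zeta(s+(1-\phi)\Delta)+(1-P)\zeta(s-\phi\Delta),\qquad P=\frac{pe^\Delta}{1-p+pe^\Delta}.\tag{C.1}$$

This preserves $\mathcal P(C,\delta)$. The adversary's *gain* is

$$G=\log(1-p+pe^\Delta)-(t-\varepsilon)\Delta.$$

For $0<\varepsilon<1$, we have $\log p+(1-t)\Delta\le G\le2\Delta$.

**Proposition** *Given $C$ and $\varepsilon$, there are $\tau\in(0,1/2)$ and $C'$ with the following property. Starting from any $\zeta\in\mathcal P(C,\tau)$, the adversary can choose fractions in $[\tau,v-\tau]$ so that, for all $\tau$-admissible responses and all $k$,*

$$G_1+\dots+G_k\ge k\tau-C'.\tag{C.2}$$

The proof has four parts.

**An inequality.** Put

$$F(y)=\int_0^y(\sigma(\operatorname{logit}\phi+s)-t)\,ds.$$

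Then $F$ is convex and 1-Lipschitz, with $F(0)=0$ and $F'(0)=\mu$. If $A=a+u$, then

$$G\ge F(\Delta-A)-F(u)+\varepsilon\Delta.\tag{C.3}$$

To see this, note that $G-\varepsilon\Delta$ is the integral of $\sigma-t$ from $\operatorname{logit}v-u$ to $\operatorname{logit}\phi+\Delta-A$. The integral from $\operatorname{logit}v$ to $\operatorname{logit}\phi$ is zero. So it is enough to check that

$$\sigma(\operatorname{logit}v-s)+\sigma(\operatorname{logit}\phi+s)\ge2t\qquad(s\ge0).$$

The midpoint $y_0$ of the two logits is negative. Hence $\sigma(y_0-y)+\sigma(y_0+y)$ increases for $y\ge0$. Its average over $[0,a/2]$ is $2t$, which proves the claim.

**The limiting game.** Take $\zeta\in\mathcal P(C,0)$, and allow any response with $\Psi_\zeta(\Delta+)\ge A$. Call a response *neutral* if it is a period of the current function, up to null sets. A neutral response simply replaces $\zeta(s)$ by $\zeta(s-\phi\Delta)$.

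*Claim: there is a finite list of moves such that, if all the responses are neutral, some partial sum of the gains is positive.*

Put $\xi=\varepsilon a/4$. The periods of $\zeta$ form a closed group. If it is the whole line, play $A=a+\xi$. Then $\Delta\ge A$, and $G>0$ by (C.3). If it is $\{0\}$, play $A=a+C+1$. Then no response is neutral.

Otherwise the group is $\eta\mathbb Z$ for some $\eta>0$. Let $J(s)\ge0$ be the jump of $\log\zeta$ at $s$. Since $s+\log\zeta(s)$ is non-decreasing, the jumps in one period sum to at most $\eta$. Say the *phase* is $s$ when the current function is $\zeta(s+\cdot)$. At phase $s$, for integers $i\ge0$,

$$\Psi(i\eta+)=i\eta+J(s-\phi i\eta).$$

Write $a=j\eta+d$ with $0\le d<\eta$, and put $u(s)=(J(s-\phi j\eta)-d)^+$. Then $u(s)\le\eta-d$. Also $u(s)+u(s')\le\eta-d$ if $s\not\equiv s'\pmod\eta$.

The *long move* at phase $s$ is $A=a+u(s)+\xi$. Since $A>\Psi(j\eta+)$, a neutral response has the form $\Delta=(j+1+i)\eta$ with $i\ge0$. By (C.3),

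$$G\ge F(\eta-d-u(s)+i\eta)-F(u(s))+2\xi.\tag{C.4}$$

This is positive if $i\ge1$. Put $\Pi(s)=F(\eta-d-u(s))-F(u(s))$. Then $G\ge\Pi(s)+i\mu\eta+2\xi$, and $\Pi(s)+\Pi(s')\ge0$ whenever $s\not\equiv s'$.

If $\Pi(0)\ge0$, one long move proves the claim. So suppose $\Pi(0)<0$. Then $\Pi(s)\ge-\Pi(0)>0$ at every other phase. There are two cases.

i) $\phi(j+1)$ is not an integer. Make the long move. Either $i\ge1$ and the gain is positive, or the new phase is $-\phi(j+1)\eta\not\equiv0$. In the second event, the long move at that phase makes the total positive.

ii) $\phi(j+1)$ is an integer. Then $\phi j$ is not, and $j\ge1$. Play $A=a+\xi$. Since $\Psi((j-1)\eta+)\le j\eta<A$, a neutral response is at least $j\eta$. If it is larger, (C.3) gives $G>0$. If it equals $j\eta$, then $G\ge-\mu\eta-2\xi$, and the new phase is $-\phi j\eta\not\equiv0$. Now repeat the long move for this phase. A response with $i=0$ keeps the phase and gains at least $2\xi$. A response with $i\ge1$ gains more than $\mu\eta+2\xi$. So the total becomes positive within a bounded number of moves.

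This proves the claim.

**Compactness.** Let $\|\zeta\|=\int|\zeta(s)|e^{-|s|}ds$, and put

$$\nu(\zeta,\Delta)=\|\zeta(\cdot+\Delta)-\zeta\|/\|\zeta\|.$$

We show that some integer $n$ has this property. Each $\zeta\in\mathcal P(C,1/n)$ has a list of at most $n$ fractions in $[1/n,v-1/n]$ such that, against any $(1/n)$-admissible responses, one of the following occurs:

a) a partial sum of the gains reaches $1/n$;

b) a response has $\Delta\le n$ and $\nu\ge1/n$, where $\nu$ is computed from the function current before that response.

Suppose not, and take a counterexample $\zeta^{(n)}$ for each $n$, with $\zeta^{(n)}(0)=1$. By Helly's theorem, a subsequence converges pointwise to some $\zeta\in\mathcal P(C,0)$. The list given by the claim for $\zeta$ is allowed for large $n$. So for $\zeta^{(n)}$ there are responses to this list for which neither a) nor b) occurs.

These responses are bounded, since $G\ge\log p+(1-t)\Delta$ and a) fails. Pass to a subsequence along which they converge. The successive functions then converge outside a countable set. By the monotonicity of $\Psi$, the limiting responses are allowed in the limiting game. By dominated convergence, they are neutral. All their partial gains are at most zero, contradicting the claim.

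**Counting the exceptions.** Fix this $n$. The adversary plays the list until a) or b) occurs, and then starts a new list for the current function. We show that for small $\tau$, b) occurs a bounded number of times.

Divide $[0,n]$ into bins of width at most $\beta$. Suppose $l$ earlier responses $\Delta_1,\dots,\Delta_l$ lie in the same bin as the present response $\Delta$. The updates (C.1) commute, so the current function has the form

$$\zeta(s)=\mathbb E\,\tilde\zeta\Big(s+\sum_{i\le l}\Delta_iB_i\Big),\qquad\tilde\zeta\in\mathcal P(C,\tau).$$

Here the $B_i$ are independent Bernoulli variables with means in $[1/n,\,1-e^{-n}/2]$.

Normalize $\tilde\zeta(0)=1$, and suppose $\tau(l+1)n\le1$. For $0\le y\le(l+1)n$, the norm of $\tilde\zeta(\cdot+y)$ is bounded above and below by positive constants depending only on $C$. The map $y\mapsto\tilde\zeta(\cdot+y)$ is also Lipschitz in norm, with a constant depending only on $C$. This is because $e^s\tilde\zeta(s)$ is monotone, so the variation of $\tilde\zeta$ on a unit interval is at most a constant times its supremum there.

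Replacing each $\Delta_i$ by $\Delta$ now gives

$$\nu(\zeta,\Delta)\le C''(l\beta+d_l).$$

Here $C''$ depends only on $C$, and $d_l$ is the total variation distance between $\sum B_i$ and $1+\sum B_i$. The law of $\sum B_i$ is unimodal, so $d_l$ is its largest atom. By the central limit theorem, $d_l\to0$ uniformly over the allowed means.

Choose $l$, and then $\beta$, so that $\nu<1/n$. Then choose $\tau\le1/n^2$ with $\tau(l+1)n\le1$. Event b) occurs at most $l$ times per bin.

A list that ends in a) gains at least $\tau$ per round. The other lists, including the unfinished one, contain a bounded number of rounds. Each of these rounds gains at least $-\log n$. This proves (C.2). ∎

## Appendix D. Delay on a Straight Interval

Use the unit and normalization of Definition 4.1. Continue $\psi$ outside $I$ with slope one. Then, on the whole line,

$$|\psi(x)-x|\le2\gamma,\qquad\psi(x+L+1)-\psi(x)\ge1.\tag{D.1}$$

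We work with this extension, and check at the end that it does not affect the play.

Put $C_*=2(L+1)(1+\log(8/v))$ and $C=4C_*+4$. Take $\tau$ and $C'$ from Appendix C. Constants in $O(\gamma)$ may depend on these, but not on the constant $K$, which is chosen next and is large. Then $R$ is chosen large, so $\gamma\ge R$ is large too. Put $N=\lceil e^{5K\gamma}\rceil$.

The *mass* of a set of instances is the sum of $e^{x_n}$ over it. By (2.2) and (D.1), with masses taken before the step,

$$\Delta\le4\gamma+\log\frac{\text{mass of the correct instances}}{\text{mass of }E}.\tag{D.2}$$

To form the *$p$-split* of a set, list it from right to left, and take its $i$th member when $\lfloor ip\rfloor>\lfloor(i-1)p\rfloor$. For non-negative, non-decreasing $q$, summation by parts gives

$$0\le p\sum_{\text{set}}q(x_n)-\sum_{\text{split}}q(x_n)\le\max_{\text{set}}q(x_n).\tag{D.3}$$

The adversary repeats a cycle of three stages.

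**Stage 1: gathering.** Write the total mass as $Ne^\Gamma$, and put $D=\Gamma-\min$. While $D>15\gamma$, err on the larger of two sets: the lowest $\lfloor vN\rfloor$ instances, and all instances at or below $\Gamma-5\gamma$. Each has $Q$-probability at most $v$.

By (D.2), $\Delta\le D+5\gamma$. The correct instances end above $\Gamma-5\gamma-(D+5\gamma)/2\ge\Gamma-D$. So min does not decrease, and by (3.1) the stage ends.

Translate the origin to the new min, and renormalize $w$ so that (D.1) still holds. The total mass is at most $Ne^{15\gamma}$. So at least $N/2$ instances lie in $[0,16\gamma]$.

**Stage 2: building the ladder.** Put

$$T=\lceil5\gamma/\tau\rceil,\qquad T_1=80\gamma/v+20\gamma+(T+20\gamma)/\phi.$$

This stage lasts until time $T_1=O(\gamma)$ has been spent. From the instances in $[0,16\gamma]$ choose a *pack* of size $\lfloor N/4\rfloor$ and a disjoint *ladder*. For each integer $j$ with $|j|\le T$, the ladder has $\lceil N'e^{-j-\tau|j|}\rceil$ members with destination $j$. At each step, err on the $(v/2)$-split of the pack and on the ladder members that are left of their destinations.

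No instance moves faster than unit speed. So we can take $N'=Ne^{-O(\gamma)}$ such that, before each step, the ladder has at most $e^{-\gamma}$ times the pack's weight and mass. For large $K$, the same is true of each single member of the pack, and $N'e^{-2T}\ge1$. By (D.3), the split carries between $v/4$ and $v/2$ of the pack's weight, and likewise of its mass. So the moves are legal.

In a step, the pack's mass is multiplied by at least

$$e^{-\phi\Delta}(1-v/4+(v/4)e^\Delta)\ge e^{-\phi\Delta+v\Delta/4}.$$

The mass outside the pack and ladder is multiplied by $e^{-\phi\Delta}$, and it starts at no more than $5e^{15\gamma}$ times the pack's. By (D.2), every step is at most $20\gamma$.

Once time $80\gamma/v$ has passed, the pack has at least half the total weight, so $Q(E)\ge v/8$. The second inequality of (D.1) then gives $\Delta\le C_*$.

A ladder member at distance $d$ from its destination is at distance at most $\max(d-\phi\Delta,\Delta)$ after a step. By the choice of $T_1$, every member ends the stage within $C_*$ of its destination.

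Let $M_0$ be the final mass of the ladder, so that $|\log(M_0/N)|=O(\gamma)$. Put

$$Z_0(s)=\sum_{\text{ladder}}w(x_n+s),\qquad\zeta_0(s)=e^{-s}Z_0(s)/M_0.$$

We check that $\zeta_0\in\mathcal P(C,\tau)$. The function $Y(s)=\sum_{j\in\mathbb Z}e^{-j-\tau|j|}w(s+j)$ is increasing, and shifting the index gives

$$e^{1-\tau}\le Y(s+1)/Y(s)\le e^{1+\tau}.$$

By (D.1), the terms with $|j|>T$ make up at most half of $Y(s)$. Hence

$$\tfrac12N'Y(s-C_*)\le Z_0(s)\le2N'Y(s+C_*).$$

These two displays give $\zeta_0\in\mathcal P(C,\tau)$. Also $e^{-2\gamma}\le\zeta_0\le e^{2\gamma}$, and (C.1) preserves these bounds.

**Stage 3: using the ladder.** Run the strategy of Appendix C from $\zeta_0$, with the actual steps as responses. It supplies fractions $p_k$ and functions $\zeta_k$. Define

$$M_k=M_{k-1}e^{-\phi\Delta_k}(1-p_k+p_ke^{\Delta_k}),\qquad Z_k(s)=M_ke^s\zeta_k(s).$$

By (C.1),

$$Z_k(s)=p_kZ_{k-1}(s+(1-\phi)\Delta_k)+(1-p_k)Z_{k-1}(s-\phi\Delta_k).\tag{D.4}$$

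After $k$ steps, call an instance *low* if it is below $\beta_k=\log(M_k/N)-6\gamma$. Remove the low instances from the ladder permanently. Then err on all low instances and on the $p_{k+1}$-split of the remaining ladder. Stop when the time $S$ spent in Stages 2 and 3 first reaches $K\gamma$.

*The moves are legal and the responses admissible.* The low instances have total mass at most $M_ke^{-6\gamma}$. For large $K$, so does any one ladder member, since its position is at most $2K\gamma$ and $M_k\ge Ne^{-2K\gamma}$. In either case, the contribution to a sum of terms $w(x_n+s)$ is at most $e^{-2\gamma}Z_k(s)$, for every $s$.

Suppose the sum of $w(x_n+s)$ over the ladder equals $Z_k(s)$ within relative error $\omega_k$, for all $s$. By (D.3), its erring and correct parts after the removal equal $p_{k+1}Z_k(s)$ and $(1-p_{k+1})Z_k(s)$ within relative error

$$\omega_{k+1}=\omega_k+2e^{-2\gamma}/\tau.$$

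By (D.4), the same error bound holds for the ladder after the step. We start with $\omega_0=0$.

If the first $k$ responses were admissible, (C.2) and $G\le2\Delta$ give $k\tau\le C'+2K\gamma$. So for large $\gamma$, the relative errors are at most $e^{-\gamma}$, even when the low instances are added to the erring part. Since $p_{k+1}\le v-\tau$, the move is legal. Correct instances outside the ladder only increase the right side of (2.2). That equation therefore gives

$$\Psi_{\zeta_k}(\Delta_{k+1})\ge\operatorname{logit}\phi-\operatorname{logit}p_{k+1}-\tau,$$

which completes the induction.

*No instance falls far behind.* Consider the height $x_n-\beta_k$. An error raises it by an amount between $0$ and $\log(1/\tau)$. A correct classification lowers it by an amount between $0$ and $\Delta$.

Outside the ladder, only instances of negative height err. So their heights never exceed the larger of $\log(1/\tau)$ and their values at the start of the stage. The total mass at that point was at most $M_0e^{O(\gamma)}$. It follows that the total mass stays at most $M_ke^{O(\gamma)}$. The mass of $E$ is at least $\tau M_ke^{-4\gamma}/2$. By (D.2), every step is $O(\gamma)$.

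The heights start at $-O(\gamma)$ or above, and a negative height never decreases. So they stay at $-O(\gamma)$ or above. At the end of the stage, $S\le2K\gamma$, and (C.2) gives

$$\min\ge\log(M_k/M_0)-O(\gamma)=\sum_{i\le k}\big(G_i-(\mu+\varepsilon)\Delta_i\big)-O(\gamma)\ge-(\mu+2\varepsilon)S,$$

provided $K$ is large. Thus a cycle lowers min by at most $\mu+2\varepsilon$ times the time it takes, and never by more than $2K\gamma$.

**Crossing the interval.** Write $I=[x',x'']$. Put $H=\lceil\log(4N/v)\rceil\le6K\gamma$, $\rho=LH$ and $x=x''-23\rho$. For large $R$, we have $H\le R\gamma$ and

$$23\rho+2K\gamma\le\varepsilon R\gamma.$$

So $x$ lies in $I$ and is $(H,\rho)$-tame for the true $w$. From any state with $\min\ge x''$, apply Proposition 3.4 at $x$. Then repeat the cycle as long as $\min\ge x'+2K\gamma$.

Under the true $w$, no step takes an instance above $x''$. Under the extension, no step of a cycle takes one below $x'$. At the shorter of these two step lengths all positions lie in $I$, where the two equations (2.2) agree. By uniqueness of the root, the two steps are equal. So the play described is the true play.

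By (3.1) the repetitions end, and then $x'\le\min<x'+2K\gamma$. During the cycles, min has fallen by at least $(1-\varepsilon)|I|$. The time spent is therefore at least $(1-\varepsilon)|I|/(\mu+2\varepsilon)$, which proves Theorem 5.1. ∎
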